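\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sd}{sd}
\newcommand{\K}{\mathcal K}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\begin{document}
\title{\bf Synchronization and collective period of inter-coupled\\ Goodwin oscillators at arbitrary synthesis rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cellular oscillators produce a common rhythm by exchanging molecules. For Goodwin oscillators, the coupling required by the secant condition for global synchronization grows without bound with the synthesis rates. We remove this dependence. Consider identical Goodwin oscillators with an unstable equilibrium, coupled by protein diffusion on an undirected graph of any size. First we prove that all solutions synchronize if the algebraic connectivity is at least $72p$ times the protein degradation rate, where $p$ is the Hill coefficient. No factor below $p/8-1$ works for all rates, so the order in $p$ is optimal. A similar sufficient condition holds for longer feedback loops. Then we prove that almost every solution of a synchronized Goodwin network with an unstable equilibrium approaches one of finitely many limit cycles. Their periods lie between explicit bounds that involve only $p$ and the degradation rates, the lower bound being the harmonic balance estimate.
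\end{abstract}

\section{Introduction}

Circadian clocks and segmentation clocks consist of many cells, each running its own gene regulatory oscillator. Two basic questions about such a population are how strong the intercellular coupling must be to produce a common rhythm, and which biochemical parameters determine its period. The Goodwin oscillator \cite{Goodwin}, in which a gene is repressed by its own end product, is a standard model for both questions.

Wang, Hori, Hara and Doyle \cite{WHHD} studied Goodwin oscillators with degradation rates $b_1,b_2,b_3$ that are coupled by diffusion of the second species. Assuming an unstable equilibrium and a synchronization condition, they derived by harmonic balance the collective period
\begin{equation}\label{eq:T0}
T_0=\frac{2\pi}{\sqrt{b_1b_2+b_1b_3+b_2b_3}} .
\end{equation}
Their synchronization condition is the secant condition of Stan et al.\ \cite{Stan}, developed further in \cite{Scardovi,Hamadeh}. It bounds the repression function by its largest slope. As a result, the coupling that it requires grows linearly with the product of the transcription, translation and catalysis rates. The extensions to saturated coupling \cite{PC} and to heterogeneous cells \cite{Su} also rest on incremental gain bounds. The sequel \cite{WHHD2} treats longer loops and proposes a necessary condition, again in terms of the largest slope. Li \cite{Li} obtains a synchronization rate for weak coupling and equal rates, but that result is local.

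This paper gives a global synchronization condition that does not contain the synthesis rates. For the network of \cite{WHHD} with an unstable equilibrium it reads
\begin{equation}\label{eq:new}
\varrho\ge 72\,p\,b_2 ,
\end{equation}
where $\varrho$ is the algebraic connectivity and $p$ is the Hill coefficient (Theorem~\ref{th:sync}). The ratio of the secant threshold to this one tends to infinity with the synthesis rates. The factor $72p$ cannot be lowered below $p/8-1$ (Theorem~\ref{th:sharp}). The proof uses the fact that the slope of the repression function, multiplied by the rate at which the end product is supplied, is an exact time derivative up to a term controlled by $pb_2$. Large slopes therefore contribute little after filtering. Convexity allows this observation to be used far from synchrony, with no loss in the number of cells.

We then give a rigorous counterpart of the period theorem of \cite{WHHD}, valid for an unstable equilibrium under \eqref{eq:new} or any other synchronization condition (Theorem~\ref{th:period}). Almost every solution approaches a limit cycle, and its period lies strictly between $T_0$ and an explicit bound that is independent of the synthesis rates. The lower bound for one oscillator is due to Forger \cite{Forger}, and the convergence is an application of the theory of competitive systems \cite{Hirsch,ZS,BH}. To our knowledge the synchronization threshold and the upper bound on the period are new.

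\section{Model description and transformation}

In dimensionless variables, the network of $N\ge2$ oscillators in \cite{WHHD} is
\begin{equation}\label{eq:net}
\left\{
\begin{aligned}
\dot X_1&=f(X_3)-b_1X_1\\
\dot X_2&=X_1-b_2X_2-AX_2\\
\dot X_3&=X_2-b_3X_3
\end{aligned}\right.
\qquad f(x)=\frac1{1+x^p}.
\end{equation}
The vectors $X_1,X_2,X_3\in\mathbb R^N$ list the concentrations of mRNA, protein and inhibitor. Functions, products and inequalities of vectors are understood entrywise. The coupling is $(AU)_i=\sum_j a_{i,j}(U_i-U_j)$. If $k_l$ are the physical degradation rates, $v_0,v_1,v_2$ the synthesis rates and $K_m$ the repression threshold, then $b_l=\varsigma k_l$, where $\varsigma=(K_m/(v_0v_1v_2))^{1/3}$ is the unit of time. Thus $\varrho/b_2$ has the same value in physical units, and strong synthesis corresponds to small $b_1b_2b_3$.

\begin{assumption}
We have $p\ge1$ and $b_l>0$, and initial states are nonnegative. The weights satisfy $a_{i,j}=a_{j,i}\ge0$ and define a connected graph. The second smallest eigenvalue of $A$ is denoted by $\varrho$.
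\end{assumption}

Let $x_0$ be the positive solution of $f(x_0)=b_1b_2b_3x_0$. It determines the equilibrium $E$ of a single oscillator. Put
\begin{equation}\label{eq:R}
\theta=f(x_0),\qquad \sigma=|f'(x_0)|=p\,b_1b_2b_3(1-\theta),\qquad
R=\frac{\sigma}{(b_1+b_2)(b_1+b_3)(b_2+b_3)} .
\end{equation}
The oscillation condition of \cite{WHHD} is $R>1$. By the Routh--Hurwitz criterion, it says that $E$ has two eigenvalues with positive real part.

Our synchronization result also covers the longer loops of \cite{WHHD2},
\begin{equation}\label{eq:long}
\dot X_l=X_{l-1}-b_lX_l-\mathbf 1_{\{l=d\}}AX_l,\quad l=1,\dots,m+1,\qquad X_0=f(X_{m+1}),
\end{equation}
in which species $d$ diffuses and the other $m\ge2$ species do not. Network \eqref{eq:net} is the case $m=d=2$. We write
\[
b=b_d,\qquad \beta=\min_{l\ne d}b_l,\qquad B=\prod_{l\ne d}b_l,\qquad c=bB .
\]

A solution is called \emph{complete} if it is nonnegative and bounded on the whole time axis. For bounded functions and $\lambda>0$ let
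\[
(D+\lambda)^{-1}u(t)=\int_0^\infty e^{-\lambda s}u(t-s)\,ds,\qquad D=\frac d{dt},\qquad
\K=\prod_{l\ne d}(D+b_l)^{-1}.
\]
These filters commute and preserve positivity. The kernel of $B\K$ is a probability density with mean at most $m/\beta$. Along a complete solution every species is a convolution of the preceding one. Reordering the convolutions, we find that the end product $X=X_{m+1}$ satisfies
\begin{equation}\label{eq:red}
\dot X+bX+AX=Y,\qquad Y=\K F,\qquad F=f(X).
\end{equation}

The matrices $e^{-At}$, $t\ge0$, are stochastic and $0<f\le1$. Hence all forward solutions are nonnegative and bounded, and complete solutions satisfy $f(1/c)/c\le X\le1/c$, with similar bounds for the other species. The states on complete solutions therefore form a compact invariant set $\mathcal A$ in the open orthant, which contains every $\omega$-limit set.

\section{Synchronization condition}

\begin{definition}
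The network is \emph{synchronized} if every solution satisfies $X_{l,i}(t)-X_{l,j}(t)\to0$ as $t\to\infty$, for all species $l$ and all cells $i,j$.
\end{definition}

It is equivalent to require this for the end product only, as in \cite{WHHD}, because the other species are obtained from $f(X_{m+1})$ by stable linear filters.

For $U\in\mathbb R^N$ we use the notation
\[
\av U=\frac1N\sum_iU_i,\qquad \|U\|=\av{U^2}^{1/2},\qquad \sd(U)=\|U-\av U\|,\qquad U^+=\max(U,0).
\]
A \emph{median} of $U$ is a number $\mu$ such that at least half of the entries are $\le\mu$ and at least half are $\ge\mu$. The following lemma collects standard facts. Part (c) is a form of Kato's inequality, and the use of a median in (d) is familiar from proofs of Cheeger's inequality.

\begin{lemma}\label{le:tools}\leavevmode
\begin{itemize}
\item[(a)] Let $u\ge0$ be bounded and continuous. Then $(D+\lambda)^{-1}\K u\le \K u/(\lambda-\beta)$ for $\lambda>\beta$. If $u$ has a bounded derivative, then $-\K\dot u\le\beta\K u$.
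\item[(b)] $\av{U\,AU}\ge\varrho\sd(U)^2$ and $\av{U^+AU}\ge\varrho\sd(U^+)^2$.
\item[(c)] If $\Psi$ is convex and $C^1$ on $(0,\infty)$, complete solutions satisfy $(D+A)\Psi(X)\le\Psi'(X)(Y-bX)$.
\item[(d)] A median $\mu$ of $U$ satisfies $|\mu-\av U|\le\sd(U)$. If $U\ge0$, then $2\sd(U)^2\ge\|U\|^2-2\mu\|U\|$.
\item[(e)] If $g$ is Lipschitz with constant $C$, then $\sd(g(U))\le C\sd(U)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $(D+\beta)\K u\ge0$. This is the second claim, and it gives $\K u(t-s)\le e^{\beta s}\K u(t)$ for $s\ge0$, which implies the first.

(b) The first inequality is the variational characterization of $\varrho$. For the second, use $\av{V AU}=\frac1{2N}\sum_{i,j}a_{i,j}(V_i-V_j)(U_i-U_j)$ and $(u^+-v^+)(u-v)\ge(u^+-v^+)^2$.

(c) Combine \eqref{eq:red} with $\Psi(u)-\Psi(v)\le\Psi'(u)(u-v)$.

(d) A median minimizes the mean absolute deviation, so $|\mu-\av U|\le\av{|U-\mu|}\le\av{|U-\av U|}\le\sd(U)$. Hence $2\sd(U)^2\ge\|U-\mu\|^2\ge\|U\|^2-2\mu\av U$.

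(e) Use $\sd(U)^2=\frac1{2N^2}\sum_{i,j}(U_i-U_j)^2$.
\end{proof}

\begin{theorem}\label{th:sync}
Network \eqref{eq:long} is synchronized if
\begin{equation}\label{eq:cond}
\varrho\ge24(2m-1)\max\{pb,\,2\beta\}.
\end{equation}
In particular, the Goodwin network \eqref{eq:net} is synchronized if $R>1$ and $\varrho\ge72pb_2$.
\end{theorem}

\begin{proof}
If $R>1$, then $pb_1b_2b_3>\sigma>b_1b_3(b_1+b_3)$, so $pb_2>2\min(b_1,b_3)$. Thus the second statement follows from the first.

Set $\nu=\max\{pb,2\beta\}$ and $M=(3m-\frac32)\nu$. Then
\begin{equation}\label{eq:const}
M\le\varrho/16,\qquad \nu\le\varrho/72,\qquad \beta\le\nu/2 .
\end{equation}
All $\omega$-limit sets lie in $\mathcal A$, so it suffices to show that $\sd(X)\equiv0$ on every complete solution. By \eqref{eq:red} and Lemma~\ref{le:tools}(b), $\frac12D\sd(X)^2\le-\varrho\sd(X)^2+\sd(X)\sd(Y)$. Therefore
\begin{equation}\label{eq:lin}
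\sd(X)\le(D+\varrho)^{-1}\sd(Y),\qquad \sd(Y)\le\K\sd(F),
\end{equation}
where the second inequality is Minkowski's. Since $|f'|\le p$, we obtain $\sup\sd(X)\le\frac{pb}{c\varrho}\sup\sd(X)$. If $c\ge1/36$, the factor is at most $1/2$ and we are done. From now on we assume $c<1/36$ and proceed in four steps.

\subsubsection*{Step I -- A common scale for the inputs}

Define
\[
G=X^{-p},\quad n=\|G\|,\quad H=G/n,\quad \kappa=\sd(H),
\]
\[
\Theta=\ln(1+n),\quad q=\frac n{1+n}=1-e^{-\Theta},\quad W=\K q .
\]
Lemma~\ref{le:tools}(c) gives $\dot G+AG\le pbG-pGY/X$. Multiplying by $G/n^2$ and averaging, we get
\begin{equation}\label{eq:n}
\dot n/n\le pb-\varrho\kappa^2-p\av{H^2Y/X}.
\end{equation}
Since $\dot\Theta=q\dot n/n$, it follows that
\begin{equation}\label{eq:Theta}
\dot\Theta\le\nu,\qquad \varrho\,\K(\kappa^2q)\le\nu W-\K\dot\Theta .
\end{equation}

From $\|H\|=1$ and $0\le\av H\le1$ we have $\|H-1\|^2=2(1-\av H)\le2\kappa^2$. Moreover $F=G/(1+G)$, so
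\[
|F-q|=\frac{|G-n|}{(1+G)(1+n)}\le q\,|H-1| .
\]
The Minkowski and Cauchy--Schwarz inequalities now give
\[
\|Y-W\|\le\sqrt2\,\K(\kappa q)\le\big(2W\,\K(\kappa^2q)\big)^{1/2}.
\]
Call a time \emph{good} if $\K(\kappa^2q)\le W/16$ at that time. At a good time $\|Y-W\|\le W/\sqrt8$, so a set $I$ of $\alpha N$ cells satisfies $\av{Y\mathbf 1_I}\ge(\alpha-\sqrt{\alpha/8})W$. In particular, at a good time,
\begin{equation}\label{eq:half}
\av Y\ge\tfrac58W,\qquad \av{Y\mathbf 1_I}\ge\tfrac14W\quad\text{whenever } |I|\ge N/2 .
\end{equation}

\subsubsection*{Step II -- Every time is good}

Let $\Theta^*$ be the maximum of $\Theta$ on $\mathcal A$. We claim that
\begin{equation}\label{eq:max}
\Theta^*\le\frac{3m\nu}{2\beta}.
\end{equation}
Suppose that this fails. Then $\Theta^*>3m\ge6$. Take a complete solution with $\Theta(0)=\Theta^*$ and put $u=\Theta^*-\Theta$. By \eqref{eq:Theta}, $0\le u(-s)\le\nu s$ for $s\ge0$. Concavity of $1-e^{-\Theta}$ gives
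\[
q(-s)\ge q(0)\,\Theta(-s)/\Theta^*\ge q(0)(1-\nu s/\Theta^*).
\]
Integrating against the kernel of $B\K$ yields
\begin{equation}\label{eq:W0}
BW(0)\ge q(0)\Big(1-\frac{m\nu}{\beta\Theta^*}\Big)\ge\frac{1-e^{-3m}}3>0.33 .
\end{equation}
The operator $(D+\beta)\K$ is a product of $m-1$ filters. Its kernel has mass $\beta/B$ and first moment at most $(m-1)/B$. Hence, at $t=0$,
\[
-\K\dot\Theta=\K\dot u\le(D+\beta)\K u\le\frac{(m-1)\nu}B
\le\frac{3(m-1)}{1-e^{-3m}}\,\nu W\le\big(3m-\tfrac52\big)\nu W .
\]
By \eqref{eq:Theta} we have $\varrho\K(\kappa^2q)\le MW$ at $t=0$, so this time is good.

At $t=0$ we also have $\dot n=0$, and \eqref{eq:n} gives $\kappa^2\le1/72$ and $\av{H^2Y/X}\le b$. By Chebyshev's inequality, the fraction of cells with $H_i<3/4$ is at most $32\kappa^2<1/2$. In each remaining cell $G_i\ge\frac34(e^6-1)>1$, so the end product is below $1$. Applying \eqref{eq:half} to these cells, we obtain
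\[
b\ge\av{H^2Y/X}\ge\tfrac9{16}\cdot\tfrac14W(0)\ge\tfrac18W(0).
\]
With \eqref{eq:W0} this gives $c=bB>0.33/8>1/36$, a contradiction. Thus \eqref{eq:max} holds.

Now consider any complete solution. From $q\ge\Theta/(1+\Theta)$, \eqref{eq:max} and $m\ge2$ we get
\begin{equation}\label{eq:M}
\nu q+\beta\Theta\le\big(\nu+\beta+\tfrac32m\nu\big)q\le\tfrac32(m+1)\nu q\le Mq .
\end{equation}
By \eqref{eq:Theta} and Lemma~\ref{le:tools}(a), $\varrho\K(\kappa^2q)\le\K(\nu q+\beta\Theta)\le MW$. So \eqref{eq:half} holds at all times.

\subsubsection*{Step III -- Bounds on the filtered slope}

Let
\[
\Phi(x)=\ln(1+x^{-p}),\qquad \psi(x)=-\Phi'(x)=pf(x)/x .
\]
The function $\psi$ is decreasing, so $\Phi$ is convex. Also $|f'|=(1-f)\psi\le\psi$. Let $\bar x=\av X$, and let $\mu$ be the $\lceil N/2\rceil$-th smallest entry of $X$, which is a median and is continuous in $t$. Lemma~\ref{le:tools}(c) and the equation $(D+b)\bar x=\av Y$ give
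\begin{equation}\label{eq:Phi}
(D+A)\Phi(X)\le pbF-\psi(X)Y,\qquad D\Phi(\bar x)=pbf(\bar x)-\psi(\bar x)\av Y .
\end{equation}
We have $\bar x^{-p}\le\av G\le n$, and the functions $G/(1+G)$ and $\ln(1+G)$ are increasing and concave. Hence $\av F$ and $f(\bar x)$ are at most $q$, while $\av{\Phi(X)}$ and $\Phi(\bar x)$ are at most $\Theta$. Average the first relation in \eqref{eq:Phi} and apply $\K$ to both relations. Lemma~\ref{le:tools}(a) and \eqref{eq:M} then show that
\[
\K\av{\psi(X)Y}\le MW,\qquad \K\big(\psi(\bar x)\av Y\big)\le MW .
\]
By \eqref{eq:half}, applied to the cells whose end product is at most $\mu$, we have $\av{\psi(X)Y}\ge\psi(\mu)W/4$. Using also $\av Y\ge\frac58W$, we conclude that
\begin{equation}\label{eq:slope}
\K\big(\psi(\mu)W\big)\le4MW,\qquad \K\big(\psi(\bar x)W\big)\le1.6\,MW .
\end{equation}

\subsubsection*{Step IV -- Contraction}

Let $\delta=\sup_t\sd(Y)/W$. This is finite because $W$ is bounded away from zero. By \eqref{eq:lin} and Lemma~\ref{le:tools}(a),
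\begin{equation}\label{eq:sdX}
\sd(X)\le\frac{\delta W}{\varrho-\beta}.
\end{equation}
Put $\phi=(\Phi(X)-\Phi(\bar x))^+$ and split
\[
F=f(\max(X,\bar x))+(F-f(\bar x))^+ .
\]
Since $|f'|\le\psi$, the first term is a Lipschitz function of $X$ with constant $\psi(\bar x)$, and the second term lies between $0$ and $\phi$. Therefore
\begin{equation}\label{eq:sdF}
\sd(F)\le\psi(\bar x)\sd(X)+\|\phi\| .
\end{equation}

To estimate $\phi$, subtract the two relations in \eqref{eq:Phi}. In the cells where $\phi>0$ we have $\psi(X)\ge\psi(\bar x)$, and so
\[
(D+A)\big(\Phi(X)-\Phi(\bar x)\big)\le\nu\phi+\psi(\bar x)(\av Y-Y)
\]
in those cells. Multiplying by $\phi$, averaging and using Lemma~\ref{le:tools}(b) gives
\[
\tfrac12D\|\phi\|^2\le\nu\|\phi\|^2-\varrho\sd(\phi)^2+\psi(\bar x)\sd(Y)\|\phi\| .
\]
The number $(\Phi(\mu)-\Phi(\bar x))^+$ is a median of $\phi$. It is at most $\psi(\mu)|\bar x-\mu|\le\psi(\mu)\sd(X)$. Thus Lemma~\ref{le:tools}(d) yields
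\[
\tfrac12D\|\phi\|^2\le-\big(\tfrac\varrho2-\nu\big)\|\phi\|^2+\big(\varrho\,\psi(\mu)\sd(X)+\psi(\bar x)\sd(Y)\big)\|\phi\| .
\]
As $\phi$ is bounded on $\mathbb R$, we can integrate from $-\infty$. With \eqref{eq:sdX} we get
\[
\|\phi\|\le\delta\,\big(D+\tfrac\varrho2-\nu\big)^{-1}\Big(\frac{\varrho}{\varrho-\beta}\,\psi(\mu)W+\psi(\bar x)W\Big).
\]
Insert this and \eqref{eq:sdX} in \eqref{eq:sdF} and apply $\K$. Since the filters commute, \eqref{eq:lin}, \eqref{eq:slope} and Lemma~\ref{le:tools}(a) give
\[
\sd(Y)\le\delta MW\left[\frac{1.6}{\varrho-\beta}+\frac{4\varrho/(\varrho-\beta)+1.6}{\varrho/2-\nu-\beta}\right].
\]
By \eqref{eq:const}, $\varrho-\beta\ge0.99\varrho$ and $\varrho/2-\nu-\beta\ge0.47\varrho$, so the bracket is less than $14/\varrho$. Hence $\delta\le\frac{14}{16}\delta$, which means $\delta=0$. By \eqref{eq:sdX}, $\sd(X)\equiv0$.
\end{proof}

\begin{remark}
For local stability the constant is much smaller. Let $x$ be the end product of a synchronous periodic solution of \eqref{eq:net}, and let $y=\dot x+b_2x=\K f(x)$. Then $|f'(x)|y\le pb_2f(x)-Df(x)$, so $\K(|f'(x)|y)\le(pb_2+\beta)y$. Consider a solution of the variational equation in the mode of an eigenvalue $\upsilon\ge\varrho$ of $A$. If it is bounded for $t\le0$, its end product $u$ satisfies $u=(D+b_2+\upsilon)^{-1}\K(f'(x)u)$. When $\varrho>(p-1)b_2+2\beta$, this gives
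\[
\sup_{t\le0}\frac{|u|}y\le\frac{pb_2+\beta}{b_2+\varrho-\beta}\,\sup_{t\le0}\frac{|u|}y
\]
with a factor less than one, so $u=0$. All transverse Floquet multipliers then lie inside the unit circle. For $R>1$ it suffices that $\varrho\ge2pb_2$.
\end{remark}

Next we show that a threshold of the form \eqref{eq:new} must be at least linear in $p$. We use the modal decomposition of \cite{WHHD}.

\begin{theorem}\label{th:sharp}
Let $p>8$, $N\ge2$ and $\lambda<p/8-1$. There are rates $b_1,b_2,b_3$ with $R>1$ and a connected graph on $N$ nodes with $\varrho>\lambda b_2$ for which \eqref{eq:net} has a periodic solution that is not synchronous.
\end{theorem}

\begin{proof}
Take $b_1=b_3=\beta=pb_2/8$, so that $\sigma=8\beta^3(1-\theta)$. At the equilibrium, the mode of an eigenvalue $\upsilon$ of $A$ has the characteristic polynomial
\[
(s+\beta)^2(s+b_2+\upsilon)+\sigma .
\]
Its coefficients are positive, and its Hurwitz determinant is $2\beta(\beta+b_2+\upsilon)^2-\sigma$. The determinant has a simple zero at
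\[
\upsilon_*=\beta\big(2\sqrt{1-\theta}-1\big)-b_2 .
\]
As $b_2\to0$ we have $x_0\to\infty$, $\theta\to0$ and $\upsilon_*/b_2\to p/8-1$. Fix $b_2$ so that $\upsilon_*>\max(\lambda,0)b_2$. The determinant is then negative at $\upsilon=0$, which means $R>1$.

Let $A=\varrho A_0$, where $A_0$ is the Laplacian of a path, scaled to have algebraic connectivity one. Its eigenvalues are simple. As $\varrho$ passes through $\upsilon_*$, one simple pair of eigenvalues of the network crosses the imaginary axis transversally, and no other eigenvalue lies on that axis. The Hopf bifurcation theorem gives small periodic solutions for values of $\varrho$ arbitrarily close to $\upsilon_*$. To leading order they oscillate along the second eigenvector of $A_0$, which is orthogonal to $(1,\dots,1)$. So they are not synchronous.
\end{proof}

\begin{remark}
The condition $R>1$ forces $p>8$. For such $p$, let $\Lambda(p)$ be the infimum of the numbers $\lambda$ such that every network \eqref{eq:net} with $R>1$ and $\varrho\ge\lambda b_2$ is synchronized. The two theorems give
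\[
p/8-1\le\Lambda(p)\le72p .
\]
The secant condition gives no finite bound on $\Lambda(p)$. We have not optimized the constant $72$.
\end{remark}

\section{Collective oscillation period}

In this section we consider \eqref{eq:net} with $R>1$. Synchronous solutions obey the equations of a single oscillator, and we denote by $\mathcal A_1\subset\mathbb R^3$ the set of states on its complete solutions.

\subsection{Oscillation analysis on the synchronous subspace}

The difference $e$ of two complete solutions of a single oscillator satisfies
\begin{equation}\label{eq:diff}
\dot e_1=-g(t)e_3-b_1e_1,\qquad \dot e_2=e_1-b_2e_2,\qquad \dot e_3=e_2-b_3e_3,
\end{equation}
where $g(t)>0$ is an average of $|f'|$ between the two end products. The next lemma is a version of Hirsch's non-ordering principle \cite{Hirsch}.

\begin{lemma}\label{le:cone}
The difference of two distinct points of $\mathcal A_1$ does not lie in the cone $\mathcal C=\{e_1\ge0,\ e_2\le0,\ e_3\ge0\}$.
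\end{lemma}

\begin{proof}
In reversed time, $z=(e_1,-e_2,e_3)$ satisfies $\dot z_1=b_1z_1+gz_3$, $\dot z_2=b_2z_2+z_1$ and $\dot z_3=b_3z_3+z_2$. A nonzero nonnegative initial value grows exponentially, which contradicts boundedness.
\end{proof}

We use two published results. First, the $\omega$-limit set of a bounded solution is connected and internally chain transitive \cite{Conley}: any two of its points can be joined within it by orbit segments of duration at least one and arbitrarily small jumps. Second, an analytic, dissipative, irreducible competitive system on a convex open subset of $\mathbb R^3$ has finitely many periodic orbits if it has a unique equilibrium, and this equilibrium is unstable with negative Jacobian determinant \cite{ZS}. The single oscillator on the open orthant satisfies these hypotheses after the sign of $x_2$ is reversed. Its determinant at $E$ is $-(c+\sigma)$.

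\begin{lemma}\label{le:limit}
If $R>1$ and \eqref{eq:net} is synchronized, then every $\omega$-limit set is the synchronous equilibrium or a single synchronous periodic orbit.
\end{lemma}

\begin{proof}
We follow the planar reduction of \cite{Hirsch}; for chain recurrence in the plane see \cite{BH}. The limit set $\Omega$ consists of synchronous states, so we regard it as a subset of $\mathcal A_1$.

The Jacobian at $E$ has a real eigenvalue $s_0<-\max b_l$. Its eigenvector $((s_0+b_2)(s_0+b_3),\,s_0+b_3,\,1)$ is interior to $\mathcal C$. By Lemma~\ref{le:cone}, the projection along this vector onto the unstable plane is bi-Lipschitz on $\mathcal A_1$. It carries the flow on $\mathcal A_1$ to the flow of a Lipschitz vector field, which we extend to the plane.

On the image of $\mathcal A_1$ near $E$, taken as the origin, this field is $Ju+o(|u|)$, where both eigenvalues of $J$ have positive real part. So a positive definite quadratic form increases strictly along the nonconstant orbits of $\mathcal A_1$ near $E$. Chains with sufficiently small jumps therefore cannot reach $E$ from a given different point of $\mathcal A_1$. Hence either $\Omega=\{E\}$ or $E\notin\Omega$.

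In the second case, suppose that $\Omega$ contains a nonperiodic orbit. Its projection crosses a transversal segment through one of its limit points infinitely often, at distinct points. The arc between two successive crossings and the piece of the segment between them form a Jordan curve. After a fixed time the flow maps the closure of one side of this curve into its interior, and the orbit comes from the other side. Chains with small jumps cannot return to that side, which contradicts chain transitivity. Thus $\Omega$ is a union of periodic orbits. There are finitely many of these and $\Omega$ is connected, so it is a single orbit.
\end{proof}

\subsection{Oscillation period of the network}

\begin{theorem}\label{th:period}
Suppose that $R>1$, and that $\varrho\ge72pb_2$ or \eqref{eq:net} is otherwise known to be synchronized. Then for almost every initial state the solution approaches a nonconstant synchronous periodic orbit. These orbits are finite in number and do not depend on $A$ or $N$. The minimal period $T$ of each of them satisfies
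\begin{equation}\label{eq:T}
\frac{2\pi}{\sqrt{b_1b_2+b_1b_3+b_2b_3}}<T<16\left(\frac1{b_1}+\frac1{b_2}+\frac1{b_3}+\frac{\ln(2p+2)}{b_*}\right),\qquad b_*=\min_l b_l .
\end{equation}
\end{theorem}

\begin{proof}
The equilibrium of the network has an eigenvalue with positive real part. By the center-stable manifold theorem, the initial states whose solutions converge to it form a null set. The statements on convergence and finiteness now follow from Theorem~\ref{th:sync}, Lemma~\ref{le:limit} and \cite{ZS}.

Let $x$ be the end product on a nonconstant synchronous periodic orbit. It satisfies $L(D)x=f(x)$, where $L(s)=\prod_l(s+b_l)$. We prove \eqref{eq:T} in three steps.

\subsubsection*{Step I -- The lower bound}

This step is Forger's bound \cite{Forger}. Multiplying $L(D)x=f(x)$ by $\dot x$ and integrating over a period gives
\[
\int_0^T\ddot x^2\,dt=(b_1b_2+b_1b_3+b_2b_3)\int_0^T\dot x^2\,dt .
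\]
Wirtinger's inequality yields $T\ge T_0$. In the case of equality, $x$ is a constant plus a sinusoid of period $T_0$. Then $L(D)x$ is an affine function of $x$, so $f$ is affine on an interval, which is false.

\subsubsection*{Step II -- Decay during a half-wave}

Let $e$ be the difference between the periodic solution and $E$. By Lemma~\ref{le:cone}, two points of $\mathcal A_1$ cannot differ in the first coordinate alone. So $(e_2,e_3)$ traces a simple closed curve that avoids the origin. At a zero of $e_3$ we have $\dot e_3=e_2\ne0$, so every crossing of the axis $e_3=0$ is counterclockwise. The winding number of a simple curve is at most one, and hence $e_3$ has at most two zeros per minimal period. It does change sign, because $\int_0^T(f(x)-cx)\,dt=0$. A period thus consists of two half-waves, on each of which $e_3$ has a fixed sign. Let $(0,\tau)$ be one of them.

Since $(D+b_*)x\ge0$, we have $x(t-s)\le e^{b_*s}x(t)$ and hence $f(x(t-s))\ge e^{-pb_*s}f(x(t))$ for $s\ge0$. Substituting this in $x=L(D)^{-1}f(x)$ gives
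\[
f(x)\le L(pb_*)\,x\le(p+1)^3c\,x .
\]
We use this when $x\le x_0$, and $0<f(x)\le\theta=cx_0$ otherwise, to get $|f(x)-\theta|\le(p+1)^3cx_0$ at all times.

Now $e_3=L(D)^{-1}(f(x)-\theta)$, and on $(0,\tau)$ the input $f(x)-\theta$ has the sign opposite to $e_3$. So only negative times contribute positively to $|e_3(t)|$. The kernel of $cL(D)^{-1}$ is the density of a sum $S$ of three independent exponential variables with rates $b_l$, and $\mathbb E\,e^{b_*S/2}\le8$. Consequently
\[
|e_3(t)|\le(p+1)^3x_0\Pr(S>t)\le8(p+1)^3x_0\,e^{-b_*t/2},\qquad 0<t<\tau .
\]
Let $t_0=8\ln(2p+2)/b_*$. For $t_0\le t<\tau$ we obtain $|e_3|\le x_0/(2p+2)$. Since $|xf''/f'|\le p+1$, the coefficient in \eqref{eq:diff} then satisfies
\[
g(t)\ge\sigma\Big(1-\frac1{2p+2}\Big)^{p+1}\ge\frac\sigma2 .
\]

\subsubsection*{Step III -- Termination of a half-wave}

Assume $\tau>t_0$. Replacing $e$ by $-e$ in \eqref{eq:diff} if necessary, let $e_3>0$ on $(t_0,\tau)$. Then $e^{b_1t}e_1$ decreases strictly. While $e_1\ge0$, Lemma~\ref{le:cone} gives $e_2>0$. Afterwards $e^{b_2t}e_2$ decreases strictly. So $(t_0,\tau)$ splits into at most three intervals, on which $e$ has the signs
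\[
(+,+,+),\qquad(-,+,+),\qquad(-,-,+).
\]
This is the sign sequence of \cite{HTW}. Number these patterns $j=1,2,3$. On interval $j$, the functions $z_l=|e_l|$ satisfy
\[
\dot z_l+b_lz_l=\pm g_lz_{l-1},\qquad z_0=z_3,\quad g_1=g,\quad g_2=g_3=1,
\]
with the minus sign exactly when $l=j$.

Translate this interval to $(0,\ell)$. Let $b',b''$ be the two rates with index different from $j$, let $h$ be the kernel of $(D+b')^{-1}(D+b'')^{-1}$, and put $\chi=1/b'+1/b''$. The function $z_j$ decreases. The two equations with a plus sign therefore give, for $t\ge\ell/2$,
\[
g_jz_{j-1}(t)\ge\frac\sigma2\,z_j(\ell/2)\int_0^{\ell/2}h(t-u)\,du .
\]
The remaining equation gives $z_j(\ell/2)\ge\int_{\ell/2}^\ell g_jz_{j-1}\,dt$. Hence
\[
1\ge\frac\sigma2\int_0^\ell\min(s,\ell-s)h(s)\,ds\ge\frac\sigma2\int_0^\infty\Big(s-\frac{s^2}\ell\Big)h(s)\,ds
\ge\frac{\sigma\chi}{2b'b''}\Big(1-\frac{2\chi}\ell\Big),
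\]
because $b'b''h$ is a probability density with mean $\chi$ and second moment at most $2\chi^2$. From $R>1$ we have $\sigma\chi/(b'b'')>(b'+b'')\chi\ge4$. It follows that $\ell<4\chi$. Summing over $j$ gives $\tau<t_0+8\sum_l1/b_l$, and adding the two half-waves proves \eqref{eq:T}.
\end{proof}

\begin{remark}
In physical units, \eqref{eq:new} and \eqref{eq:T} hold with $k_l$ in place of $b_l$. Thus \eqref{eq:T0} is never the exact period. Still, as long as $R>1$, changes in transcription, translation or catalysis can neither desynchronize a network satisfying \eqref{eq:new} nor move its period out of a fixed interval. We do not prove that the limit cycle is unique. If there are several, the one selected may depend on the initial state and on the coupling.
\end{remark}

\begin{remark}
Theorem~2 of \cite{WHHD2} proposes a necessary condition for synchronized oscillation, obtained by freezing the slope of $f$ at $\gamma=\max|f'|$. For \eqref{eq:net} that stability test reads
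\[
\frac{N\gamma}{N-1}<(b_1+b_3)(b_1+b_2+\varrho)(b_2+b_3+\varrho).
\]
Our results show that it is not necessary. Take $p>8$, $b_1=b_2=b_3=b$ and $\varrho=72pb$. As $b\to0$, the right side tends to zero while $R\to p/8>1$, so Theorems~\ref{th:sync} and~\ref{th:period} apply.
\end{remark}

\section{Numerical comparison}

For diffusion of the second species, the secant condition \cite{Stan,Scardovi,Hamadeh} is
\begin{equation}\label{eq:sec}
\varrho>-b_2+\frac{\gamma}{4b_1b_3},\qquad\text{that is,}\qquad
\frac{\varrho}{b_2}>\frac{\gamma\,v_0v_1v_2}{4K_mk_1k_2k_3}-1 .
\end{equation}
It is printed in \cite{WHHD} with $b_1$ and $b_2$ interchanged, which makes no difference for equal rates. Table~\ref{ta:thr} evaluates \eqref{eq:sec} and \eqref{eq:new} for the Hill coefficient $p=17$ used there, for which $\gamma\approx4.265$. The secant condition is the less demanding one for $b$ above about $0.095$, a range that includes the simulations of \cite{WHHD}. Below that value \eqref{eq:new} is less demanding, by a factor that grows like $b^{-3}$.

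\begin{table}[htb]
\centering
\caption{Sufficient algebraic connectivity for $p=17$ and $b_1=b_2=b_3=b$}\label{ta:thr}
\smallskip
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$b$ & $0.4$ & $0.1$ & $0.05$ & $0.01$ & $0.001$\\ \hline
Secant condition \eqref{eq:sec} & $6.26$ & $107$ & $426$ & $1.07\times10^4$ & $1.07\times10^6$\\ \hline
Theorem~\ref{th:sync} & $490$ & $122$ & $61.2$ & $12.2$ & $1.22$\\ \hline
\end{tabular}
\end{table}

For $b=0.4,\,0.5,\,0.6,\,0.7,\,0.8$, the simulated periods reported in \cite{WHHD} are $10.68$, $8.00$, $6.31$, $5.23$ and $4.53$. Formula \eqref{eq:T0} gives $9.07$, $7.26$, $6.05$, $5.18$ and $4.53$ (the first of these is listed as $11.35$ in \cite{WHHD}). This agrees with the lower bound in \eqref{eq:T} to the reported precision. The upper bound is about $29T_0$ for these parameters, so it is far from tight there. Its purpose is to hold uniformly in the synthesis rates.

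\section{Conclusions}

We studied identical Goodwin oscillators with an unstable equilibrium and symmetric diffusive coupling. The connectivity needed for global synchronization is at most a constant times the product of the Hill coefficient and the degradation rate of the diffusing protein. This holds for every network size and all synthesis rates, and among bounds of this form the linear growth in the Hill coefficient is optimal. Under this condition almost every solution approaches a synchronous limit cycle, whose period exceeds the harmonic balance estimate and is bounded above in terms of the Hill coefficient and the degradation rates. The best constant in the threshold and the uniqueness of the limit cycle are not settled here.

\end{document}
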